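# Exact positive weights and the optimal truncation bias for particle filtering with Cox process observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a linear Gaussian diffusion $X$ observed through a Cox process with intensity $\lambda(X_t)$. Jin, Singh and Chopin estimate the likelihood factor $\exp(-\int\lambda(X_t)\,dt)$ by the positive part of a Poisson estimator. For scalar Brownian motion and Lipschitz $\lambda$, they show that the bias is exponentially small in the number $n$ of evaluations of $\lambda$. We construct a weight that is exactly unbiased, strictly positive and bounded. It applies to every linear Gaussian diffusion, including degenerate ones, and to intensities that may grow exponentially. If its computation is abandoned after $n$ evaluations, the bias is at most $(Cn^{-3/2})^n$ for Lipschitz intensities and $(Cn^{-1/2})^n$ for intensities of exponential type. We prove that, apart from the value of $C$, no estimator with this budget does better. The resulting particle filter has an unbiased likelihood estimate whose mean square error is at most a constant divided by its expected cost.

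## 1. Introduction

### 1.1. Background

When photon arrivals or other events occur at a rate driven by a hidden diffusion, the likelihood contains the exponential of a time integral along the hidden path. A particle filter must replace this factor by a random weight. For use in particle MCMC [2], the weight should be both unbiased and non-negative.

The Poisson estimator [3, 4] randomly truncates the Taylor series of the exponential. It is unbiased when integrable, but it can be negative when $\lambda$ is unbounded. Jacob and Thiery [5] showed that unbiased estimates of the integral are not, on their own, enough to avoid this.

Jin, Singh and Chopin [1] apply the Poisson estimator on $m$ short steps and replace negative values by zero. Their main theoretical result [1, Lemmas 1 and 2] concerns scalar Brownian motion on $[0,T]$ and Lipschitz $\lambda$. It bounds the bias by $\mathcal O(m^{1/2}e^{-m/(4T)})$, at an expected cost of about $m$ evaluations of $\lambda$. From it they derive, heuristically, a relative mean square error of order $\mathcal C^{-1}\log\mathcal C$ at computational cost $\mathcal C$.

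Exact methods exist under other assumptions. The closest is the generalised Poisson estimator of Fearnhead, Papaspiliopoulos and Roberts [6], which is positive and unbiased. It simulates bounds on a Brownian bridge, and it covers diffusions that can be transformed to unit diffusion matrix and gradient drift. Zero bias is therefore not new for Brownian motion itself. Related constructions give exact MCMC for Cox processes driven by scalar diffusions [7], and randomised multilevel methods give unbiased estimates of the filter [8]. Blanchet, Jin and Liu [9] recently obtained exact simulation at finite expected cost for uniformly elliptic diffusions with bounded coefficients. The complexity of Feynman–Kac integration has been studied under the root mean square error criterion [10].

To our knowledge, the smallest bias attainable with a given number of evaluations has not been determined, even for Brownian motion.

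### 1.2. Contributions

We consider intensities with $|\nabla\lambda|\le l+\gamma\lambda$. The case $\gamma=0$ is the Lipschitz class of [1]. The case $\gamma>0$ includes the exponential intensity of the microscopy application in [1], which the lemmas there do not cover.

Our first contribution is a positive, bounded and exactly unbiased weight for every linear Gaussian diffusion (Theorem 3). It needs neither ellipticity nor a gradient drift, and it samples the path only through finite-dimensional Gaussian laws.

Our second and main contribution is the optimal trade-off between bias and cost (Theorems 4 and 5). Let $\mathrm{bias}_n$ be the smallest worst-case bias of any estimator of $\mathbb E\exp(-\int_0^T\lambda(X_t)\,dt)$ that evaluates $\lambda$ at most $n$ times. For every linear Gaussian diffusion with non-zero noise,

$$
(c\,n^{-\alpha})^n\le \mathrm{bias}_n\le (C\,n^{-\alpha})^n,\qquad 
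\alpha=\begin{cases}3/2,&\gamma=0,\\ 1/2,&\gamma>0.\end{cases}\tag{1}
$$

The upper bound is attained for all $n$ by stopping one and the same exact algorithm. The estimator of [1] cannot attain it: its bias can be as large as $e^{-Cm}$ when $\gamma=0$, and infinite when $\gamma>0$ (Proposition 1).

The construction replaces the Taylor series by a Newton interpolation series whose nodes are successive quadratures of the path integral. Each evaluation of $\lambda$ estimates the error of the current quadrature and also improves the next one.

Several other ingredients are borrowed. Random truncation of a series is standard [3, 11, 12]. Making a leading term dominate every realisation of a random correction, and bisecting when it does not, is used for transition densities in [9]. Divided differences of the exponential appear in quantum Monte Carlo [13]. The lower bound uses the polynomial method for decision trees [14].

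Section 2 sets out the model and Section 3 reviews the filter of [1]. Section 4 gives the new estimator and our results, and Section 5 discusses examples. The proofs are in the appendices.

## 2. Problem Formulation

### 2.1. Notation

We write $|\cdot|$ for the Euclidean and operator norms, $\|\cdot\|_p$ for $L^p$ norms, and $A^\dagger$ for the pseudo-inverse of $A$. Throughout, $f(x)=e^{-x}$, and $f[x_0,\dots,x_k]$ is its divided difference, defined by continuity when nodes coincide. The exponent $\alpha$ is as in (1).

Positive constants $c,C$ may change from line to line. They depend only on the diffusion, on $T,l,\gamma$, and on a tuning parameter $\gamma_0>0$. In particular they do not depend on $\lambda$ or on the time grid. A constant $C_\lambda$ may also depend on $\lambda(0)$.

### 2.2. Hidden Markov Model Formulation

The hidden process takes values in $\mathbb R^d$ and solves

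$$
dX_t=\{b_0(t)+b_1(t)X_t\}\,dt+\sigma(t)\,dB_t,\qquad 0\le t\le T .
$$

Here $B$ is a standard Brownian motion, and $X_0$ is an independent Gaussian vector, possibly constant. The coefficients are measurable, with $|b_0|,|b_1|\le\bar b$ and $|\sigma|\le\bar\sigma$ for known $\bar b\ge0$ and $\bar\sigma>0$. As in [1], the transition means and covariances are assumed computable. The covariances may be singular.

For known $l>0$ and $\gamma\ge0$, let $\mathcal F(l,\gamma)$ be the set of locally Lipschitz functions $\lambda:\mathbb R^d\to[0,\infty)$ with $|\nabla\lambda|\le l+\gamma\lambda$ almost everywhere. For such $\lambda$ and $\delta=|x-y|$,

$$
-\{l+\gamma\lambda(x)\}\,\delta\;\le\;\lambda(y)-\lambda(x)\;\le\;\{l+\gamma\lambda(x)\}\,\delta e^{\gamma\delta}.\tag{2}
$$

This is immediate for $\gamma=0$. For $\gamma>0$ it holds because $\log(l+\gamma\lambda)$ is $\gamma$-Lipschitz.

The data are arrival times $0<t_1<\dots<t_{n_p}<T$ with marks $y_i$. We assume that the mark densities $x\mapsto g(y_i\mid x)$ are bounded. The likelihood, assumed positive, is

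$$
\mathcal L=\mathbb E\Big[\prod_{i=1}^{n_p}\lambda(X_{t_i})g(y_i\mid X_{t_i})\;\exp\Big(-\int_0^T\lambda(X_t)\,dt\Big)\Big].
$$

With no arrivals it reduces to $Z(\lambda)=\mathbb E\exp(-\int_0^T\lambda(X_t)\,dt)$, the quantity studied in [1, Lemma 2]. The *cost* of an algorithm is the number of times it evaluates $\lambda$.

## 3. Particle Filtering

Fix a grid $0=t_0^\Delta<\dots<t_m^\Delta=T$ containing the arrival times, with steps of length at most $\Delta\le T$, where $\bar b\Delta\le1/2$. A *step routine* takes $X_{t_{k-1}^\Delta}$ and returns an exact draw of $X_{t_k^\Delta}$, together with an estimate $E_k\ge0$ of the exponential factor for that step.

The bootstrap filter starts from $N$ independent copies of $X_0$. At step $k$ it applies the routine independently to each particle, assigns the weight

$$
G_k=E_k\prod_{i:\,t_i=t_k^\Delta}\lambda(X_{t_i})g(y_i\mid X_{t_i}),
$$

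and resamples multinomially. It returns $\hat{\mathcal L}=\prod_{k=1}^m N^{-1}\sum_{i=1}^NG_k^{(i)}$. If all weights vanish at some step, it stops and returns zero.

The routine of [1] returns the positive part of a Poisson estimate. On the first step of a uniform grid this estimate is

$$
\tilde E_1=e^{-\Delta\lambda(X_0)}\prod_{j=1}^\kappa\Big(1+\frac\Delta\eta\{\lambda(X_0)-\lambda(X_{\tau_j})\}\Big),
$$

where $\kappa$ is Poisson with mean $\eta$ and the $\tau_j$ are uniform on $[0,\Delta]$. The choice analysed in [1] is $\eta=l\Delta$. The next result shows that a sharper analysis of this routine would not give (1).

**Proposition 1.**

(a) *Let $X$ be scalar Brownian motion from $0$, $\lambda(x)=l|x|$, $\Delta=T/m$ and $\eta=l\Delta$. Then $\mathbb E\prod_k\tilde E_k^+-Z(\lambda)\ge e^{-Cm}$.*

(b) *Let $X_0$ be constant and $\lambda(x)=\lambda_0e^{v\cdot x}$ with $\lambda_0>0$. If $\int_0^\Delta v\cdot X_t\,dt$ has positive variance, then $\mathbb E\tilde E_1^+=\infty$ for every $\eta>0$.*

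*Proof.* See Appendix G. ∎

## 4. Particle Filtering with Exact Positive Weights

### 4.1. The Newton Series Estimator

A *segment* $J$ is a time interval $[u,v]$, of length $h$, together with end values $X_u=x$ and $X_v=y$. We always take $y$ in the support of the transition law $\mathcal N(\bar y,\Sigma_{u,v})$ from $x$. Define

$$
\begin{aligned}
e(J)&=(y-\bar y)^\top\Sigma_{u,v}^\dagger(y-\bar y), & I_0&=\tfrac h2\{\lambda(x)+\lambda(y)\}, & a_0&=lh+\gamma I_0,\\
\rho&=2\bar bh(1+|x|)+2\bar\sigma\sqrt{h\,e(J)}, & s&=2\bar\sigma\sqrt{(d+1)h}, & r&=\rho+s .
\end{aligned}
$$

Roughly, $r$ measures how far the bridge moves, and $a_0$ measures the sensitivity of the integral to that movement. Fix any $\gamma_0>0$. The segment is *admissible* if

$$
(\gamma_0+\gamma+a_0)\,r\le 1/100.\tag{3}
$$

For an admissible segment put

$$
q_j=50\Big(\frac{a_0}j+\gamma\Big)\Big(\frac\rho j+\frac s{\sqrt j}\Big),\qquad \pi_1=1,\qquad \pi_k=\prod_{j=2}^kq_j .
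$$

By (3), $0<q_j\le1/2$.

The algorithm below adds time points $\tau_1,\tau_2,\dots$ with states $x_1,x_2,\dots$. Let $\hat\lambda_k(t)$ be the value of $\lambda$ recorded at whichever of $u,v,\tau_1,\dots,\tau_k$ is nearest to $t$. Put

$$
I_k=\int_u^v\hat\lambda_k(t)\,dt,\qquad a_k=lh+\gamma I_k .
$$

Thus $I_k$ is the trapezoidal rule on the current points.

**Algorithm 1 (one admissible segment).**

1. Draw $K\ge1$ with $\Pr(K\ge k)=\pi_k$.
2. For $k=1,\dots,K$:
   - Draw $\tau_k$ from the density $p_k=(l+\gamma\hat\lambda_{k-1})/a_{k-1}$ on $[u,v]$.
   - Compute the mean $\bar x_k$ and covariance $\Sigma_k$ of $X_{\tau_k}$ given the states at the two neighbouring points.
   - Draw $z_k\sim\mathcal N(0,(1+1/d)\,\mathrm{Id})$ and set $x_k=\bar x_k+\Sigma_k^{1/2}z_k$.
   - Set $\xi_k=\{\lambda(x_k)-\hat\lambda_{k-1}(\tau_k)\}/p_k(\tau_k)$.
3. With $w_k=\prod_{j=1}^k(1+1/d)^{d/2}\exp\{-|z_j|^2/(2d+2)\}$, return

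$$
E(J)=e^{-I_0}+\sum_{k=1}^K\frac{w_k}{\pi_k}\,f[I_0,\dots,I_k]\;\xi_1\cdots\xi_k .\tag{4}
$$

The vectors $z_k$ have slightly inflated variance, and $w_k$ is the corresponding importance weight. Its decay compensates for large values of the $\xi_j$.

### 4.2. Ruling Out Negative Estimates

**Lemma 2.** *Let $\lambda\in\mathcal F(l,\gamma)$ and let $J$ be admissible. Then, almost surely,*

$$
\big|e^{I_0}E(J)-1\big|\le50\,a_0r\le\tfrac12 .
$$

*Moreover $\mathbb E\,E(J)=\mathbb E[\exp(-\int_u^v\lambda(X_t)\,dt)\mid X_u=x,X_v=y]$.*

*Proof.* See Appendix B. ∎

Segments that are not admissible are bisected.

**Algorithm 2 (step routine).**

1. Draw $X_{t_k^\Delta}$ from the transition law. This gives a segment on $[t_{k-1}^\Delta,t_k^\Delta]$.
2. While some segment is not admissible, draw the state at its midpoint from the exact bridge law, and replace the segment by its two halves.
3. Run Algorithm 1 independently on each remaining segment. Return $X_{t_k^\Delta}$ and the product $E_k$ of the outputs.

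Values of $\lambda$ are stored, so each sampled state costs one evaluation. The other work in Algorithm 1 is polynomial in $K$, and $\Pr(K>k)\le2^{-k}$. The expected number of real arithmetic operations is therefore proportional to the expected cost.

Run Algorithm 2 along a single trajectory for $k=1,\dots,m$. Write $W=E_1\cdots E_m$, and let $\mathcal K$ be the total cost. Note that $\mathcal K\ge2m+1$. Below, $H$ is any square-integrable function of $(X_{t_0^\Delta},\dots,X_{t_m^\Delta})$.

**Theorem 3.** *For every $\lambda\in\mathcal F(l,\gamma)$, Algorithm 2 terminates almost surely, and the following hold.*

(a) *The weight satisfies $0<W\le e^{lT/(2\gamma_0)}$ almost surely.*

(b) *The weight is exactly unbiased: $\mathbb E[HW]=\mathbb E[H\exp(-\int_0^T\lambda(X_t)\,dt)]$.*

(c) *The cost and variance satisfy $\mathbb E\mathcal K\le C_\lambda m$ and $\mathbb E\operatorname{Var}(E_k\mid X_{t_{k-1}^\Delta},X_{t_k^\Delta})\le C_\lambda\Delta^3$.*

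*Proof.* See Appendix C. ∎

### 4.3. Truncation Bias

The weight never has to be truncated because of its sign. Its cost is random, however, and one may wish to return zero when a fixed budget is exhausted. The next theorem bounds the resulting bias.

**Theorem 4.** *For all $\lambda\in\mathcal F(l,\gamma)$, all grids as in Section 3 and all $n\ge1$,*

$$
\mathbb E\big[\,|H|\,W\,\mathbb I\{\mathcal K>2m+1+n\}\big]\le\|H\|_2\;C^{m+n}\,n^{-\alpha n}.
$$

*If $\gamma=0$, then also $\Pr(\mathcal K>2m+1+n)\le C^{m+n}n^{-3n/2}$.*

*Proof.* See Appendix D. ∎

An *estimator with budget $n$* is any randomised algorithm that evaluates $\lambda$ at no more than $n$ points and returns an integrable real number $\hat Z$. It may choose the points adaptively anywhere in $\mathbb R^d$, perform unlimited other computation, and return negative values. Define

$$
\mathrm{bias}_n=\inf_{\hat Z\text{ with budget }n}\ \sup_{\lambda\in\mathcal F(l,\gamma)}\big|\mathbb E\hat Z-Z(\lambda)\big| .
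$$

**Theorem 5.** *Suppose that $\sigma$ does not vanish almost everywhere on $[0,T]$. Then, for all $n\ge1$,*

$$
(c\,n^{-\alpha})^n\le\mathrm{bias}_n\le(C\,n^{-\alpha})^n .
$$

*The upper bound is attained by the bounded non-negative estimator $W\,\mathbb I\{\mathcal K\le n\}$, on a grid that does not depend on $n$.*

*Proof.* See Appendix E. ∎

The budget that is necessary and sufficient for bias $\varepsilon$ is therefore

$$
\Big(\frac1\alpha+o(1)\Big)\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\qquad(\varepsilon\to0).
$$

The leading constant is $2/3$ for $\gamma=0$ and $2$ for $\gamma>0$, whatever the dimension and the diffusion.

For the particle filter we obtain the following.

**Corollary 6.** *Fix the data, the grid and $\lambda\in\mathcal F(l,\gamma)$, and run the filter of Section 3 with Algorithm 2.*

(a) *The estimate is non-negative, $\mathbb E\hat{\mathcal L}=\mathcal L$, and $\operatorname{Var}\hat{\mathcal L}=\mathcal O(1/N)$. The expected cost is $\mathcal C=\mathcal O(N)$, so the relative mean square error is $\mathcal O(\mathcal C^{-1})$.*

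(b) *Suppose that any call of Algorithm 2 needing more than $n+2$ evaluations is abandoned and returns $E_k=0$. Then the cost never exceeds $N\{1+m(n+2)\}$, and $0\le\mathcal L-\mathbb E\hat{\mathcal L}\le(C'n^{-\alpha})^n$, with $C'$ independent of $n$ and $N$.*

*Proof.* See Appendix F. ∎

### 4.4. Further Comments

Theorem 5 also constrains exact estimators. Suppose that $\hat Z$ is unbiased on $\mathcal F(l,\gamma)$ and that $|\hat Z|\le A$. Abandoning it after $n$ evaluations changes its mean by at most $A\Pr(\text{cost}>n)$. Hence

$$
\sup_\lambda\Pr(\text{cost}>n)\ge A^{-1}(c\,n^{-\alpha})^n .
$$

For Lipschitz intensities, Theorem 4 shows that $W$ attains this tail up to the constant $c$. By contrast, a Poisson or mixed Poisson number of evaluations, as in the estimators GPE-1 and GPE-2 of [6], exceeds $n$ with probability at least $(c/n)^n$.

Our algorithm, like the analysis in [1], takes $l$ as known. In practice [1] estimates $l$ from the particles. The following variant of the argument in [5] shows that no such adaptive scheme can be exact.

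**Proposition 7.** *Let $X$ be scalar Brownian motion from $0$. No algorithm that accesses $\lambda$ only through an almost surely finite number of evaluations returns a non-negative unbiased estimate of $Z(\lambda)$ for every non-negative Lipschitz $\lambda$.*

*Proof.* See Appendix G. ∎

## 5. Examples

### 5.1. Lipschitz Intensities

For scalar Brownian motion, the setting of [1, Lemma 2], our results replace a bias of order $e^{-cn}$ at expected cost about $n$ by a bias of $\exp\{-\frac32n\log n+\mathcal O(n)\}$ at guaranteed cost $n$. Without a budget the bias is zero.

The same conclusions hold for a position–velocity model with noise only in the velocity. Such a model is not elliptic, so it lies outside the assumptions of [6, 9].

### 5.2. 3D Single Molecule Model

In the microscopy model of [1], $X$ is a three-dimensional Ornstein–Uhlenbeck process, and $\lambda(x)=\lambda_0e^{-x_3/d_0}$ for a penetration depth $d_0$. By Proposition 1(b), the truncated Poisson estimate has infinite mean, although the excursions responsible may be far too rare to appear in a simulation.

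This intensity belongs to $\mathcal F(l,1/d_0)$ for every $l>0$. The Born and Wolf mark density is bounded, since the Bessel function in its definition is. Corollary 6 therefore applies with $\alpha=1/2$.

## 6. Conclusion

For linear Gaussian diffusions observed through a Cox process, the discretisation and truncation biases can both be removed with positive bounded weights. Under a fixed budget, the same weights attain the smallest possible bias up to a factor $C^n$.

Our results are theoretical. The constant in (3) was chosen to keep the proofs short, and we have not compared running times with [1]. Reducing that constant, and deciding whether $n^\alpha\,\mathrm{bias}_n^{1/n}$ converges, are left open.

## Appendix A. Gaussian Conditioning and Energy

Consider finitely many times, with states in the support of their joint law given the first state. Their *energy* $\mathcal E$ is the sum of $e(J)$ over consecutive pairs.

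**Lemma 8.** *The energy is the minimum of $\int|\psi|^2dt$ over controls $\psi$ for which a solution of $\dot\mu=b_0+b_1\mu+\sigma\psi$ passes through all the given states.*

*Suppose a state $\bar x+\Sigma^{1/2}z$ is added at a time $\tau$ later than the first, where $\mathcal N(\bar x,\Sigma)$ is the conditional law of $X_\tau$ and $z\in\mathbb R^d$. Then the energy increases by an amount in $[0,|z|^2]$.*

*Proof.* Start from the first state. Write the controlled solution as $\mu_t=\mu_t^0+A_t\psi$, with $A_t$ linear. Then $X$ has mean $\mu^0$ and covariances $A_tA_{t'}^*$.

For a linear map $A$ with finite-dimensional range and $y$ in that range, $\min\{\|\psi\|_2^2:A\psi=y\}=y^\top(AA^*)^\dagger y$. The control problem separates over consecutive pairs of times, so this proves the first claim.

Let $\psi^*$ be the minimiser. Let $\Pi$ be the orthogonal projection onto the controls with $A_t\psi=0$ at all the given times. Then $\Pi\psi^*=0$, and Gaussian conditioning gives $\bar x=\mu^0_\tau+A_\tau\psi^*$ and $\Sigma=A_\tau\Pi A_\tau^*$.

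The control $\psi'=\Pi A_\tau^*(\Sigma^{1/2})^\dagger z$ is orthogonal to $\psi^*$. It satisfies $A_\tau\psi'=\Sigma^{1/2}z$ and $\|\psi'\|_2\le|z|$. Thus $\psi^*+\psi'$ meets the enlarged set of constraints, with squared norm at most $\mathcal E+|z|^2$. Finally, adding a constraint cannot decrease the minimum. ∎

## Appendix B. Proof of Lemma 2

The gain over the Taylor series comes from a deterministic inequality.

**Lemma 9.** *Let $\mu:[u,v]\to\mathbb R^d$ be absolutely continuous, with $\sqrt{v-u}\,\|\dot\mu\|_2\le R$. Let $\tau_1,\dots,\tau_k$ be distinct interior points. Let $\tau_j'$ be a point of $\{u,v,\tau_1,\dots,\tau_{j-1}\}$ nearest to $\tau_j$, and put $\delta_j=|\mu(\tau_j)-\mu(\tau_j')|$. Then*

$$
\prod_{j=1}^k\delta_j\le\frac{(3R)^k}{k!},\qquad\sum_{j=1}^k\delta_j\le6R\sqrt k .
$$

*Proof.* By scaling, take $[u,v]=[0,1]$ and $R=1$. Let $O_j$ be the open interval between $\tau_j$ and $\tau_j'$, and let $d_j$ be its length. Fix $\theta>0$.

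The points $\tau_j$ with $d_j\ge\theta$ are at distance at least $\theta$ from each other and from the endpoints. There are at most $1/\theta$ of them.

If $i<j$ and $O_i$ meets $O_j$, then $\tau_j$ splits a gap contained in $O_i$, so $d_j\le d_i/2$. Hence $\sum_{j:\,d_j<\theta}d_j\mathbb I\{t\in O_j\}\le2\theta$ for every $t$. By Cauchy–Schwarz,

$$
\sum_{j:\,d_j<\theta}\delta_j^2\le\sum_{j:\,d_j<\theta}d_j\int_{O_j}|\dot\mu|^2\,dt\le2\theta .
$$

So at most $2/\theta$ of these indices have $\delta_j\ge\theta$.

In total, at most $3/\theta$ indices have $\delta_j\ge\theta$. The $i$th largest $\delta_j$ is therefore at most $3/i$. Both claims follow, using $\sum_{i\le k}1/i\le2\sqrt k$. ∎

*Proof of Lemma 2.* Extend the loop of Algorithm 1 to all $k$, independently of $K$. Put $U_k=f[I_0,\dots,I_k]\,\xi_1\cdots\xi_k$, and fix $k\ge1$.

**Step 1: an interpolating path.** Define $\chi\ge0$ by $\sum_{j\le k}|z_j|^2=(d+1)k\chi^2$, and put $R=\rho+s\sqrt k\,\chi$. By Lemma 8, some controlled path $\mu$ passes through $x,y,x_1,\dots,x_k$ at their respective times, with $\|\psi\|_2\le\sqrt{e(J)}+\sqrt{(d+1)k}\,\chi$.

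Let $R'=\sqrt h\,\|\dot\mu\|_2$. Since $\sup|\mu|\le|x|+R'$, the differential equation gives

$$
R'\le\bar bh(1+|x|+R')+\bar\sigma\sqrt h\,\|\psi\|_2 .
$$

As $\bar bh\le1/2$, it follows that $R'\le R$. In particular, the range of $\mu$ has diameter at most $R$.

By (2), $\hat\lambda_0-\hat\lambda_j\le(l+\gamma\hat\lambda_0)R$ for $j\le k$. Also by (2), $|\xi_j|\le a_{j-1}\delta_je^{\gamma\delta_j}$, with $\delta_j$ as in Lemma 9. Therefore

$$
\min_{j\le k}I_j\ge I_0-a_0R,\qquad|\xi_1\cdots\xi_k|\le\frac{(3R)^k}{k!}\,e^{6\gamma R\sqrt k}\prod_{j=0}^{k-1}a_j .\tag{5}
$$

**Step 2: the divided difference.** Let $I'\ge0$ and $0\le I_*\le\min(I_0,\dots,I_{k-1},I')$. The Hermite–Genocchi formula gives

$$
|f[I_0,\dots,I_{k-1},I']|=\int\exp\Big\{-\sum_{j<k}\theta_jI_j-\Big(1-\sum_{j<k}\theta_j\Big)I'\Big\}\,d\theta_0\cdots d\theta_{k-1},
$$

where the integral is over $\theta_j\ge0$ with $\sum\theta_j\le1$. Replace $I'$ by $I_*$, insert the factor $e^{k(1-\sum\theta_j)}\ge1$, and extend the integral to $[0,\infty)^k$. This gives the upper bound $e^{k-I_*}\prod_{j<k}(k+I_j-I_*)^{-1}$.

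Since $a_j\le a_0+\gamma(I_j-I_*)$, the ratio $a_j/(k+I_j-I_*)$ is at most $a_0/k+\gamma$. For $j=0$ it is at most $a_0/k$. Combining this with (5),

$$
|f[I_0,\dots,I_{k-1},I']\,\xi_1\cdots\xi_k|\le e^{-I_*-a_0R}\,\Theta_k,\tag{6}
$$

where

$$
\Theta_k=e^k\,\frac{a_0}k\Big(\frac{a_0}k+\gamma\Big)^{k-1}\frac{(3R)^k}{k!}\,e^{a_0R+6\gamma R\sqrt k}.
$$

Taking $I'=I_k$ and $I_*=\min_{j\le k}I_j$, and using (5) again, we get $|U_k|\le e^{-I_0}\Theta_k$.

**Step 3: the importance weight.** Let $\bar\chi=\max(1,\chi)$. Then $R\le(\rho+s\sqrt k)\bar\chi\le r\sqrt k\,\bar\chi$. By (3), $a_0R+6\gamma R\sqrt k\le0.06\,k\bar\chi$. Also $w_k\le e^{k/2-k\chi^2/2}$.

We have $\bar\chi\exp(0.06\bar\chi-\chi^2/2)\le e^{0.06}$. This is clear for $\chi\le1$, and for $\chi\ge1$ it follows from $\chi\le e^{\chi-1}$. Moreover $k^k\le e^kk!$ gives

$$
\frac{(\rho+s\sqrt k)^k}{k!}\le\prod_{j=1}^k\sqrt{\frac kj}\;\frac{\rho+s\sqrt j}{j}\le e^{k/2}\prod_{j=1}^k\Big(\frac\rho j+\frac s{\sqrt j}\Big).
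$$

Since $3e^{2.06}<25$, these bounds yield

$$
w_k\Theta_k\le25^k\,a_0r\prod_{j=2}^k\Big(\frac{a_0}j+\gamma\Big)\Big(\frac\rho j+\frac s{\sqrt j}\Big)=50\,a_0r\,2^{-k}\pi_k .\tag{7}
$$

Summing over $k$ in (4) proves the first claim of the lemma.

**Step 4: the mean.** Let $\mathbb E^\circ$ denote expectation when the $z_j$ are standard normal. By (7) and dominated convergence, $\mathbb E\,E(J)=\sum_{k\ge0}\mathbb E^\circ U_k$, where $U_0=e^{-I_0}$.

Under $\mathbb E^\circ$, each $x_j$ is drawn from the exact conditional law, at a time that depends only on states already revealed. We may therefore realise the variables together with a bridge $X$ from $x$ to $y$ in such a way that $x_j=X_{\tau_j}$, and $\tau_j$ has density $p_j$ given $X,\tau_1,\dots,\tau_{j-1}$. With $I=\int_u^v\lambda(X_t)\,dt$,

$$
\mathbb E^\circ[\xi_{k+1}\mid X,\tau_1,\dots,\tau_k]=I-I_k .
$$

Put $\mathcal R_0=e^{-I}$ and $\mathcal R_k=f[I_0,\dots,I_{k-1},I]\,\xi_1\cdots\xi_k$. By (6) with $I_*=0$, and by (7),

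$$
\mathbb E^\circ|\mathcal R_k|\le\mathbb E^\circ\Theta_k=\mathbb E[w_k\Theta_k]\le2^{-k}.
$$

The identity

$$
f[I_0,\dots,I_{k-1},I]=f[I_0,\dots,I_k]+(I-I_k)\,f[I_0,\dots,I_k,I]
$$

now gives $\mathbb E^\circ\mathcal R_k=\mathbb E^\circ U_k+\mathbb E^\circ\mathcal R_{k+1}$. Summing over $k$ shows that $\sum_{k\ge0}\mathbb E^\circ U_k=\mathbb E^\circ e^{-I}$. ∎

## Appendix C. Proof of Theorem 3

Steps 1 and 2 of Algorithm 2 sample from exact conditional laws. We may therefore regard the states they produce as values of one continuous path $X$ of the diffusion.

**Termination.** For each fixed interval, $e(J)$ is chi-squared with at most $d$ degrees of freedom. By the Borel–Cantelli lemma, its maximum over the dyadic subintervals of generation $i$ of the grid steps is almost surely $\mathcal O(i)$. The path is bounded. So $r\to0$ uniformly over generation $i$ as $i\to\infty$, while $a_0$ stays bounded. All segments of some generation are thus admissible.

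Call the final segments *leaves*, and call their collection the *skeleton*. Let $M$ be the number of leaves, and put $S=\sum_{\text{leaves}}I_0(J)$.

**Part (a).** By Lemma 2 and (3), on each leaf

$$
0<E(J)\le\exp\{-I_0+50r(lh+\gamma I_0)\}\le\exp\{lh/(2\gamma_0)-I_0/2\}.
$$

Hence

$$
0<W\le e^{lT/(2\gamma_0)}\,e^{-S/2}.\tag{8}
$$

**Part (b).** There are countably many possible partitions into leaves. The event that a given one occurs depends only on the states at its partition points. Given the skeleton, the pieces of $X$ on the leaves are therefore independent bridges. By Lemma 2, $W$ and $\exp(-\int_0^T\lambda(X_t)\,dt)$ have the same conditional mean given the skeleton. Since $H$ is a function of the skeleton, (b) follows.

**The size of the skeleton.** Let $\zeta_1,\zeta_2,\dots$ be the independent standard normal vectors used, in order, for the forward and midpoint draws. Exactly $M$ of them are used. Define

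$$
\Xi=\sup_{j\ge0}\sum_{i=1}^j(|\zeta_i|^2-2d),\qquad X_*=1+\sup_{t\le T}|X_t|,\qquad V=\Xi+X_*^2+\gamma S .
$$

Since $\mathbb E\exp\{(|\zeta_1|^2-2d)/4\}=(2/e)^{d/2}\le1$, the maximal inequality for non-negative supermartingales gives $\Pr(\Xi>x)\le e^{-x/4}$. By Fernique's theorem, $\mathbb Ee^{\theta X_*^2}<\infty$ for small $\theta>0$. By Lemma 8, the energy of the skeleton satisfies

$$
\mathcal E=\sum_{\text{leaves}}e(J)\le2dM+\Xi.\tag{9}
$$

**Lemma 10.** *Almost surely $M-m\le C(m+V)^{4/5}$, where $C$ does not depend on the law of $X_0$.*

*Proof.* Let $\mathcal B$ be the set of bisected segments $J$ whose halves $J',J''$ are both leaves. These segments have disjoint interiors. For $J\in\mathcal B$ of length $h_J$, put

$$
Q_J=1+e(J')+e(J'')+\gamma\{I_0(J')+I_0(J'')\}+h_JX_*^2 .
$$

By (9), $\sum_{J\in\mathcal B}Q_J\le C(M+V)$.

Lemma 8 gives $e(J)\le e(J')+e(J'')$, and $I_0(J)\le2\{I_0(J')+I_0(J'')\}$ because $\lambda\ge0$. For the segment $J$ it follows that $r\le C\sqrt{h_JQ_J}$ and $\gamma_0+\gamma+a_0\le CQ_J$. Since $J$ violates (3), we get $h_J^{-1/3}\le CQ_J$.

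Every bisected segment contains a member of $\mathcal B$. A member $J$ is contained in at most $1+\log_2(T/h_J)\le Ch_J^{-1/15}$ bisected segments. There are $M-m$ bisections, so Hölder's inequality gives

$$
M-m\le C\sum_{J\in\mathcal B}h_J^{-1/15}\le C\Big(\sum_{J\in\mathcal B}h_J^{-1/3}\Big)^{4/5}\Big(\sum_{J\in\mathcal B}h_J\Big)^{1/5}\le C(M+V)^{4/5}.
$$

The right side is at most $C(m+V)^{4/5}+\frac12(M-m)+C$. Since $m\ge1$, the lemma follows. ∎

**Part (c).** Let $K_J$ be the number of terms drawn on the leaf $J$. Then

$$
\mathcal K=1+M+\sum_{\text{leaves}}K_J,\tag{10}
$$

and each $K_J$ has conditional mean at most $2$. By (2), $\lambda(x)\le C_\lambda e^{C|x|}$, so $S\le C_\lambda e^{CX_*}$ and $\mathbb EV\le C_\lambda$. Lemma 10 now gives $\mathbb E\mathcal K\le C_\lambda m$.

For the variance, let $a_0$ and $r$ refer to the whole $k$th step. If that segment is admissible, the conditional variance is at most $(50a_0r)^2$ by Lemma 2. Otherwise it is at most $e^{lT/\gamma_0}\le C\{(\gamma_0+\gamma+a_0)r\}^6$. For each fixed $p$ we have $\|r\|_p\le C\sqrt\Delta$ and $\|a_0\|_p\le C_\lambda\Delta$. Both bounds therefore have mean at most $C_\lambda\Delta^3$. ∎

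## Appendix D. Proof of Theorem 4

By (10), the excess cost is

$$
D=\mathcal K-2m-1=2(M-m)+\sum_{\text{leaves}}(K_J-1).
$$

We bound its generating function at $\omega\ge1$, conditionally on the skeleton.

**One leaf.** We have

$$
\mathbb E\,\omega^{K-1}\le\sum_{k\ge1}2^{1-k}\prod_{j=2}^k(2\omega q_j)\le2\exp\sum_{j\ge2}\log^+(2\omega q_j).
$$

The definition of $q_j$ gives

$$
2\omega q_j\le400\,\omega\max\{a_0\rho j^{-2},\ a_0sj^{-3/2},\ \gamma\rho j^{-1},\ \gamma sj^{-1/2}\}.
$$

For $A\ge0$ and $p>0$ we have $\sum_{j\ge1}\log^+(Aj^{-p})\le\int_0^\infty\log^+(Ax^{-p})\,dx=pA^{1/p}$. Thus $\log\mathbb E\,\omega^{K-1}\le\log2+CF_J$, where

$$
F_J=(\omega a_0\rho)^{1/2}+(\omega a_0s)^{2/3}+\omega\gamma\rho+(\omega\gamma s)^2 .
$$

**Summing over leaves.** Put $P=\sum_{\text{leaves}}\rho$. By Cauchy–Schwarz, $P\le2\bar bTX_*+2\bar\sigma\sqrt{T\mathcal E}$. So $P^2\le C(m+V)$, by (9) and Lemma 10. Let $\theta\in(0,1]$, and write $C_\theta$ for constants that may also depend on $\theta$.

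If $\gamma=0$, then $a_0=lh$ and $(a_0s)^{2/3}\le Ch$. The Cauchy–Schwarz and Young inequalities give

$$
\sum F_J\le(\omega lTP)^{1/2}+C\omega^{2/3}\le\theta P^2+C_\theta\,\omega^{2/3}.
$$

If $\gamma>0$, Young's inequality gives $F_J\le\theta a_0+C_\theta(\omega\rho+\omega^2s^2)$. Here $\sum a_0=lT+\gamma S$ and $\sum s^2\le C$. Applying Young's inequality once more,

$$
\sum F_J\le\theta\gamma S+\theta P^2+C_\theta\,\omega^2 .
$$

The bisections contribute, by Lemma 10,

$$
(M-m)(2\log\omega+\log2)\le\theta(m+V)+C_\theta(1+\log\omega)^5 .
$$

The $K_J$ are independent given the skeleton, and $(1+\log\omega)^5\le C\omega^{2/3}$. After rescaling $\theta$, we obtain in both cases, for every $\theta\in(0,1]$,

$$
\mathbb E[\omega^D\mid\text{skeleton}]\le\exp\{Cm+\theta V+C_\theta\,\omega^{1/\alpha}\}.\tag{11}
$$

**Removing the conditioning.** Fix $\theta$ so small that $\theta\gamma\le1/2$ and that $\mathbb Ee^{4\theta\Xi}$ and $\mathbb Ee^{4\theta X_*^2}$ are finite. This choice does not depend on $\lambda$ or on the grid.

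The factor $e^{-S/2}$ in (8) absorbs the factor $e^{\theta\gamma S}$ in (11). Hölder's inequality then gives

$$
\mathbb E[\,|H|W\omega^D]\le e^{Cm+C\omega^{1/\alpha}}\,\mathbb E\big[|H|e^{\theta\Xi}e^{\theta X_*^2}\big]\le\|H\|_2\,e^{Cm+C\omega^{1/\alpha}} .
$$

Use $\mathbb I\{D>n\}\le\omega^{D-n}$ with $\omega=n^\alpha$ to obtain the first claim. If $\gamma=0$, then $V$ does not involve $S$, and the same argument applies without the factor $|H|W$. ∎

## Appendix E. Proof of Theorem 5

**Upper bound.** Take $m=\lceil2\bar bT\rceil+1$ equal steps. The estimator $W\mathbb I\{\mathcal K\le n\}$ has budget $n$. By Theorem 3, its absolute bias is $\mathbb E[W\mathbb I\{\mathcal K>n\}]\le1$.

For $n\ge4m+2$, Theorem 4 bounds this by $C^n(n/2)^{-\alpha(n-2m-1)}\le(Cn^{-\alpha})^n$. The finitely many smaller $n$ are covered by enlarging $C$.

**Lower bound, Step 1: a family of intensities.** Write $X_t=\mu_t^0+Y_t$, where $\mu^0$ is the noise-free solution started at $X_0$. Then $Y_0=0$, $dY=b_1Y\,dt+\sigma\,dB$, and $Y$ is independent of $X_0$. Choose $L$ so that the event

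$$
\Omega_0=\{\mu^0\text{ is bounded by }L\text{ and is }L\text{-Lipschitz}\}
$$

has probability at least $1/2$.

Since $\sigma$ is not almost everywhere zero, there is a bounded control $\psi$ for which the solution of $\dot\phi=b_1\phi+\sigma\psi$, $\phi_0=0$, is not identically zero. This $\phi$ is Lipschitz. After scaling $\psi$, there are a unit vector $v$ and a time $t^*$ with $v\cdot\phi_{t^*}=2L+1$.

Put $p=n+1$ and $\epsilon=p^{-1/2}$. For $j=1,\dots,p$ and $\iota\in\{0,1\}^p$, define

$$
O_j=(L+(j-1)\epsilon,\ L+j\epsilon),\qquad\beta_j(x)=(l+\gamma p)\operatorname{dist}(v\cdot x,O_j^c),\qquad\lambda_\iota=p+\sum_{j=1}^p\iota_j\beta_j .
$$

The intervals $O_j$ are disjoint, so $|\nabla\lambda_\iota|\le l+\gamma p\le l+\gamma\lambda_\iota$. Hence $\lambda_\iota\in\mathcal F(l,\gamma)$.

**Step 2: an alternating sum.** Take an estimator with budget $n$ and fix its random seed. Each evaluation of $\lambda_\iota$ reveals at most one coordinate of $\iota$. The cube $\{0,1\}^p$ is thus partitioned into subcubes on which the output is constant, and each subcube has at least one free coordinate.

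Writing $|\iota|=\sum_j\iota_j$, it follows that $\sum_\iota(-1)^{|\iota|}\hat Z(\lambda_\iota)=0$. Taking expectations,

$$
\max_\iota|\mathbb E\hat Z(\lambda_\iota)-Z(\lambda_\iota)|\ge2^{-p}\Big|\sum_\iota(-1)^{|\iota|}Z(\lambda_\iota)\Big|=2^{-p}e^{-pT}\,\mathbb E\prod_{j=1}^p\Big(1-e^{-\int_0^T\beta_j(X_t)\,dt}\Big).\tag{12}
$$

**Step 3: paths that cross every interval.** On $\Omega_0$, the function $v\cdot(\mu^0_t+\sqrt p\,\phi_t)$ starts at or below $L$, reaches $L+\sqrt p=L+p\epsilon$, and is $C\sqrt p$-Lipschitz. It therefore spends time at least $c/p$ within $\epsilon/8$ of the centre of each $O_j$.

Let $\Omega_1=\{\sup_t|Y_t-\sqrt p\,\phi_t|\le\epsilon/8\}$. On $\Omega_0\cap\Omega_1$ we have $\beta_j(X_t)\ge(l+\gamma p)\epsilon/4$ at those times. So

$$
\int_0^T\beta_j(X_t)\,dt\ge c\,(l+\gamma p)\,p^{-3/2}\ge c\,p^{-\alpha},\qquad j=1,\dots,p .
$$

On this event the product in (12) is at least $(cp^{-\alpha})^p$. Elsewhere it is non-negative.

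**Step 4: the probability of these paths.** The Cameron–Martin formula and the symmetry of $Y$ give

$$
\Pr(\Omega_1)\ge e^{-p\|\psi\|_2^2/2}\,\Pr\big(\sup_t|Y_t|\le\epsilon/8\big).
$$

By Gronwall's inequality, $\sup_t|Y_t|\le e^{\bar bT}\sup_t|\int_0^t\sigma\,dB|$. Each coordinate of this integral is a scalar Brownian motion run with a deterministic clock bounded by $\bar\sigma^2T$. By the classical small-ball estimate, it stays in $[-c\epsilon,c\epsilon]$ with probability at least $e^{-C/\epsilon^2}$.

The Gaussian correlation inequality [15] states that $\nu(A\cap A')\ge\nu(A)\nu(A')$ for a centred Gaussian measure $\nu$ and closed symmetric convex sets $A,A'$. Applying it to the $d$ coordinate events gives $\Pr(\Omega_1)\ge e^{-Cp}$.

Since $\Omega_0$ and $\Omega_1$ are independent, (12) is at least $(cp^{-\alpha})^p$. With $p=n+1$, and after decreasing $c$, this is at least $(cn^{-\alpha})^n$. ∎

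## Appendix F. Proof of Corollary 6

In this appendix, constants may depend on everything except $N$ and $n$.

**Mean and variance.** We use the standard moment recursions [16, 17]. Let $\mathsf x_k^{(i)}$ be the pair consisting of the state and weight of particle $i$ at step $k$. Let $\mathsf Q_k$ be the transition kernel of this pair multiplied by the previous weight, and put

$$
\Gamma_k=\Big(\prod_{j<k}\frac1N\sum_iG_j^{(i)}\Big)\frac1N\sum_i\delta_{\mathsf x_k^{(i)}} .
$$

Given the past, the particles at step $k$ are independent and identically distributed. For non-negative $F$, and with $F^{\rm diag}(\mathsf x,\mathsf x')=F(\mathsf x,\mathsf x)$, this gives

$$
\begin{aligned}
\mathbb E[\Gamma_kF\mid\text{past}]&=\Gamma_{k-1}\mathsf Q_kF,\\
\mathbb E[\Gamma_k^{\otimes2}F\mid\text{past}]&=\Gamma_{k-1}^{\otimes2}\mathsf Q_k^{\otimes2}\{(1-N^{-1})F+N^{-1}F^{\rm diag}\}.
\end{aligned}
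$$

The first recursion gives $\mathbb E\hat{\mathcal L}=\mathbb E[HW]$ with $H=\prod_i\lambda(X_{t_i})g(y_i\mid X_{t_i})$. This equals $\mathcal L$ by Theorem 3.

The second gives $\mathbb E\hat{\mathcal L}^2=\mathbb E\prod_kG_kG_k'$ for two copies of the single-trajectory chain, where after each step the second copy is replaced by the first with probability $1/N$. With no replacement, the expectation is $\mathcal L^2$. For any other pattern of replacements, $G_k$ and $G_k'$ keep their single-trajectory marginal laws, which have moments of all orders. By Hölder's inequality,

$$
\operatorname{Var}\hat{\mathcal L}\le\frac mN\prod_{k=1}^m\|G_k\|_{2m}^2 .
$$

**Cost.** By Lemma 10 and (10), applied to one step, a call started at $x$ has expected cost at most $\varphi(x)=Ce^{C|x|}$. It suffices to bound, uniformly in $N$, the expectation of the weighted particle average $\bar\varphi_k$ of $\varphi$ at step $k$. We set $\bar\varphi_k=0$ if the filter has stopped.

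Let $\hat{\mathcal L}_k=\Gamma_k(G_k)$, and let $\mathcal L_k>0$ be its mean. On the event $\hat{\mathcal L}_k\ge\mathcal L_k/2$ we have $\bar\varphi_k\le2\Gamma_k(G_k\varphi)/\mathcal L_k$. The mean of this bound is finite and independent of $N$.

The complementary event has probability $\mathcal O(1/N)$, by the variance bound applied up to step $k$. All particle states on the grid have norm at most $C(1+\zeta_{\max})$, where $\zeta_{\max}$ is the largest norm among the $N(m+1)$ Gaussian vectors used as initial states and forward innovations. Hence $\mathbb E\bar\varphi_k^2\le CN$. By Cauchy–Schwarz, this event also contributes $\mathcal O(1)$. This proves (a).

**Abandoned calls.** Every complete call costs at least two evaluations. So if some call along a trajectory needs more than $n+2$, then $\mathcal K>2m+1+n$. The first recursion gives

$$
0\le\mathcal L-\mathbb E\hat{\mathcal L}\le\mathbb E[HW\,\mathbb I\{\mathcal K>2m+1+n\}],
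$$

and (b) follows from Theorem 4. ∎

## Appendix G. Proofs of Propositions 1 and 7

*Proof of Proposition 1.* (a) Given the grid states, the $\tilde E_k$ are independent and unbiased for the corresponding exponential factors. Each $\tilde E_k^+$ has at least the same conditional mean. Writing $\tilde E_1^-=\max(-\tilde E_1,0)$, the bias is therefore at least

$$
\mathbb E\Big[\tilde E_1^-\exp\Big(-\int_\Delta^T\lambda(X_t)\,dt\Big)\Big].
$$

Consider the event that $\kappa=1$, $\tau_1\ge\Delta/2$, $X_{\tau_1}\in[2,3]$ and $|X_\Delta|\le4$. Its probability is at least $e^{-C/\Delta}$. On this event $\tilde E_1=1-|X_{\tau_1}|\le-1$, and the conditional mean of the exponential is at least $c$.

(b) The Poisson product formula gives

$$
\begin{aligned}
\mathbb E[|\tilde E_1|\mid X]&=e^{-\Delta\lambda(X_0)-\eta}\exp\int_0^\Delta\Big|\frac\eta\Delta+\lambda(X_0)-\lambda(X_t)\Big|\,dt\\
&\ge e^{-2\Delta\lambda(X_0)-2\eta}\exp\int_0^\Delta\lambda(X_t)\,dt .
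\end{aligned}
$$

By Jensen's inequality, the last integral is at least $\Delta\lambda_0\exp(\Delta^{-1}\int_0^\Delta v\cdot X_t\,dt)$. This is a non-degenerate log-normal variable, so it has no exponential moment. Thus $\mathbb E|\tilde E_1|=\infty$.

Since $\mathbb E[\tilde E_1\mid X]>0$, we have $\mathbb E[\tilde E_1^+\mid X]\ge\frac12\mathbb E[|\tilde E_1|\mid X]$, and the claim follows. ∎

*Proof of Proposition 7.* Suppose such an algorithm exists, and run it on $\lambda=0$. Its output $\hat Z$ has mean $1$, so $\mathbb E[\hat Z\,\mathbb I\{\text{cost}\le n\}]\ge1/2$ for some $n\ge1$.

Choose $\epsilon>0$ with $\Pr(\max_{t\le T}X_t<\epsilon)<1/4$, and take $2n$ disjoint open subintervals of $(0,\epsilon)$. A run of cost at most $n$ misses at least half of them. So one of these intervals, $O$, satisfies

$$
\mathbb E[\hat Z\,\mathbb I\{\text{no evaluation in }O\}]\ge1/4 .
$$

These runs are unchanged when $\lambda$ is replaced by $\lambda_L(x)=L\operatorname{dist}(x,O^c)$. Non-negativity and unbiasedness then give $Z(\lambda_L)\ge1/4$ for every $L$. But $\lim_{L\to\infty}Z(\lambda_L)\le\Pr(\max_{t\le T}X_t<\epsilon)<1/4$, a contradiction. ∎
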